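# THE CONVERGENCE BALL OF INEXACT NEWTON METHODS FOR LARGE HAMMERSTEIN SYSTEMS WITH AN INCOHERENT SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean convergence ball of inexact Newton methods with an affine invariant forcing term $c$, for systems whose second derivative is a sum of $N$ rank-one terms of Hammerstein type. Suppose that any $k$ of these terms are nearly orthogonal. Under boundedness and nondegeneracy conditions, the radius is then at least a constant multiple of $\sqrt k$, provided $c$ is less than a critical value determined by equations in two unknowns.

We verify the hypotheses with $k$ proportional to $N$, and prove that the critical value is sharp, for two Gaussian models. One is ridge-penalized logistic regression with proportionally many samples and unknowns. The other is a tanh network with random bias in its stable phase. Below the critical value the radius is at least a fixed fraction of the norm of the solution, which has order $\sqrt N$. Above it the radius stays bounded, as do the radii given by the classical Lipschitz theory. In the regression model Newton's method itself undergoes this transition, when the normalized trace of the inverse Hessian crosses an explicit constant, approximately $11.5$.

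2020 *Mathematics Subject Classification*: 65H10, 47H30, 60B20, 62J12.

*Key words and phrases*: inexact Newton method, radius of convergence, forcing term, affine invariance, Hammerstein equation, logistic regression.

## 1. Introduction

Let $x^*$ be a solution of

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^p\to\mathbb R^p$ is an operator of Hammerstein type,

$$F(x)=Ax+\sum_{i=1}^N\varphi_i(\langle v_i,x\rangle)B_i-b. \tag{2}$$

Here $A$ is a matrix, $v_i,B_i,b$ are vectors, $\varphi_i\in C^2(\mathbb R)$, and $F'(x^*)$ is invertible. Vector norms are Euclidean and matrix norms are spectral.

An *inexact Newton sequence with forcing term* $c\in[0,1)$ satisfies

$$F'(x_n)(x_{n+1}-x_n)=-F(x_n)+r_n\quad(n\ge0), \tag{3}$$

where the residuals are subject only to

$$\|F'(x_n)^{-1}r_n\|\le c\,\|F'(x_n)^{-1}F(x_n)\|. \tag{4}$$

Newton's method is the case $c=0$. Let $R(c)$ be the supremum of those $r$ for which every such sequence with $\|x_0-x^*\|<r$ is well defined and converges to $x^*$.

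The local theory begins with Dembo, Eisenstat and Steihaug [8]. Ypma [22] introduced the affine invariant condition (4) and gave a positive lower bound for $R(c)$ for every $c<1$. Argyros [1] showed that hypotheses on the second derivative can enlarge that bound. Majorant conditions are treated in [11], [21].

These results use only norms of derivatives and of their differences. For example, the radius in [1] is at most $2/(3\|F'(x^*)^{-1}F''(x^*)\|)$. For the systems of Section 3 this number stays bounded, whereas $\|x^*\|$ has order $\sqrt N$. The initial guess would thus need relative accuracy $N^{-1/2}$. The estimates of [2] for logistic regression also lead to a Euclidean ball of bounded radius. Function space arguments such as [19] need a smoothing operator, which these systems lack.

We use instead the geometry of the second derivative

$$F'(x^*)^{-1}F''(x)(y,z)=\sum_{i=1}^N\varphi_i''(\langle v_i,x\rangle)\langle v_i,y\rangle\langle v_i,z\rangle u_i,\qquad u_i=F'(x^*)^{-1}B_i. \tag{5}$$

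We call it *incoherent* at level $k$ if any $k$ of the pairs $(u_i,v_i)$ are nearly orthogonal to each other, in the sense of (11) below. The interaction among all $N$ terms need not be small.

Under the boundedness and nondegeneracy conditions of Section 2, convergence in a ball of radius of order $\sqrt k$ then reduces to the *global* behavior of $N$ equations in two unknowns (Theorem 1). If $k$ is proportional to $N$ and each of these equations nearly recurs many times, the reduction is exact (Theorem 2). There is then a number $c^*$ such that

$$R(c)\ge\delta\sqrt N\quad(c<c^*),\qquad\qquad R(c)=O(1)\quad(c>c^*),$$

with $\delta>0$ independent of $N$. Theorems 3 and 4 establish this for the two Gaussian models of the abstract. In both, $c^*<1$, so the classical requirement $c<1$ does not suffice on the natural scale of the problem.

Newton's method is known to oscillate in some likelihood problems [3]. To our knowledge, neither the large ball nor the thresholds have been obtained before. State evolution results such as [5] follow a trajectory whose initial point is independent of the data, while $R(c)$ concerns all initial points and all residuals.

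Several tools are borrowed:

- Condition (11) is modelled on the restricted isometry property [4]. Repeated splitting of a vector into a sparse part and a flat part appears in [14].
- Theorem 1 uses a small gain argument [23], and its converse superposes time shifts as in [15].
- Lemma 2(c) is a quantitative relative of Coppel's theorem [7].
- Section 3 uses the leave-out method [9], [17], and combines the counting of zeros (cf. [10]) with Gaussian comparison, as is done in [6].

## 2. Convergence analysis

Let $U,V$ be the matrices with columns $u_i,v_i$, and put

$$a_i=\langle v_i,x^*\rangle,\qquad \psi_i(t)=\varphi_i(a_i+t)-\varphi_i(a_i)-\varphi_i'(a_i)t.$$

With $\psi$ acting by coordinates,

$$F'(x^*)^{-1}F(x^*+e)=e+U\psi(V^Te). \tag{6}$$

Let $w(e)=e-F'(x^*+e)^{-1}F(x^*+e)$ be the error after an exact Newton step. For $e_n=x_n-x^*$, conditions (3) and (4) say that

$$\|e_{n+1}-w(e_n)\|\le c\,\|e_n-w(e_n)\|. \tag{7}$$

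Fix $M\ge1$. A *model* is a triple $\mathcal M=(g,h,\psi)$, with $g,h\in\mathbb R$ and $\psi\in C^2(\mathbb R)$, such that

$$|h|\le g\le M,\quad \psi(0)=\psi'(0)=0,\quad |\psi'|,|\psi''|\le M,\quad 1+h\psi'\ge1/M. \tag{8}$$

Choose $u,v\in\mathbb R^2$ with $\|v\|=1$, $\|u\|=g$ and $\langle u,v\rangle=h$. The Newton map of the planar equation $y+\psi(\langle v,y\rangle)u=0$ is

$$G(y)=\rho(\langle v,y\rangle)u,\qquad \rho(t)=\frac{t\psi'(t)-\psi(t)}{1+h\psi'(t)}. \tag{9}$$

The function $\nu=h\rho$ is the Newton map of the increasing function $f(t)=t+h\psi(t)$. Note that $|\rho(t)|\le2M^2\min\{|t|,t^2\}$.

The *critical forcing term* $c(\mathcal M)$ is the largest $\theta\ge0$ such that

$$\theta^2\sum_{n=0}^m\|y_n-G(y_n)\|^2\le\sum_{n=0}^m\|y_n-G(y_{n-1})\|^2 \tag{10}$$

for all $m\ge0$ and all $y_0,\dots,y_m\in\mathbb R^2$, where $y_{-1}=0$.

We write $F\in P(M)$ if $\|U\|,\|V\|\le M$ and numbers $g_i,h_i$ have been chosen so that each $\mathcal M_i=(g_i,h_i,\psi_i)$ is a model. Let $U_S,V_S$ consist of the columns indexed by $S$, and define

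$$\kappa(k)=\max_{|S|\le k}\max\big\{\|V_S^TV_S-I\|,\ \|V_S^TU_S-\operatorname{diag}(h_i)_{i\in S}\|,\ \|U_S^TU_S-\operatorname{diag}(g_i^2)_{i\in S}\|\big\}. \tag{11}$$

All these quantities are unchanged when $F$ is multiplied by an invertible matrix. In this section $C$ denotes constants depending only on $M$, unless stated otherwise.

We first prove three lemmas.

**LEMMA 1.** *Let $\mathcal M$ be a model, let $0<\theta<1$, and put*

$$Q(s,t)=\big[(1-\theta^2)t-h\rho(s)+\theta^2h\rho(t)\big]^2-\theta^2g^2[\rho(s)-\rho(t)]^2. \tag{12}$$

*Then $\theta\le c(\mathcal M)$ if and only if $\sum_{n=0}^mQ(t_{n-1},t_n)\ge0$ for all finite real sequences with $t_{-1}=0$. If $\theta>c(\mathcal M)$, then* (10) *fails for a sequence in $\operatorname{span}\{u,v\}$.*

*Proof.* In any inner product space,

$$(1-\theta^2)\big(\|y-\alpha\|^2-\theta^2\|y-\beta\|^2\big)=\|(1-\theta^2)y-\alpha+\theta^2\beta\|^2-\theta^2\|\alpha-\beta\|^2. \tag{13}$$

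Take $\alpha=\rho(s)u$ and $\beta=\rho(t)u$, and let $y$ range over the line $\langle v,y\rangle=t$. The right side is least when $(1-\theta^2)y-\alpha+\theta^2\beta$ is parallel to $v$, and it then equals $Q(s,t)$. Since $G(y_n)$ depends only on $t_n=\langle v,y_n\rangle$, this minimization can be done for each $y_n$ separately. ∎

**LEMMA 2.** *Let $\mathcal M$ be a model.*

(a) *$c(\mathcal M)\le1$, with strict inequality if $g\psi''(0)\ne0$.*

(b) *If $h=0$, then*

$$\frac1{c(\mathcal M)}-c(\mathcal M)=g\,\omega(\psi),\qquad \omega(\psi)=\sup_{(s,t)\ne0}\frac{\sqrt2\,|\rho(s)-\rho(t)|}{\sqrt{s^2+t^2}}. \tag{14}$$

(c) *Suppose $0<\eta\le1/2$ and*

$$f(t)-f(s)\le(1-\eta)(t-s)\big(f'(s)+f'(t)\big)\quad\text{for all }s<0<t. \tag{15}$$

*Then $c(\mathcal M)$ has a positive lower bound depending only on $M$ and $\eta$.*

*Proof.* (a) With $m=0$ and $y_0=tv$, (10) gives

$$c(\mathcal M)^2\big(t^2-2ht\rho(t)+g^2\rho(t)^2\big)\le t^2.$$

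Use $\rho(t)=\frac12\psi''(0)t^2+o(t^2)$ for small $t$ of a suitable sign.

(b) Summing the inequalities that define $\omega(\psi)$ gives

$$\sum[\rho(t_{n-1})-\rho(t_n)]^2\le\omega(\psi)^2\sum t_n^2.$$

Long sequences $s,t,s,t,\dots$ show that the constant is best possible. The criterion of Lemma 1 thus becomes $1-\theta^2\ge\theta g\,\omega(\psi)$.

(c) Here $C$ may depend on $\eta$. The length $\ell(t)=|f(t)|/f'(t)$ of the scalar Newton step lies between $|t|/C$ and $C|t|$. By (15),

$$\min\{\ell(s),\ell(t)\}\le(1-\eta)(t-s)\qquad(s<0<t).$$

Call a real sequence a *run* if $|t_{n+1}-\nu(t_n)|\le\eta\ell(t_n)$ throughout. Each step of a run is directed towards $0$. Of two steps starting at $s<0$ and $t>0$, at least one has length at most $(1-\eta^2)(t-s)$.

Let $s$ be a negative term of a run and $s'$ the next negative term. If they are adjacent, then $|s'|\le(1-1/C)|s|$. Otherwise the terms between them are positive and decreasing; let $t$ be the last of them. The step from $s$ has length at least $t-s$. Hence $t-s'\le(1-\eta^2)(t-s)$, and so $|s'|\le(1-\eta^2)|s|$.

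The positive terms decrease geometrically for the same reason. The first term of sign opposite to $t_0$ has modulus at most $C|t_0|$. Thus $\sum t_n^2\le Ct_0^2$ for every run.

Now take any $y_0,\dots,y_m$, and put $\xi_n=y_n-G(y_{n-1})$ and $t_n=\langle v,y_n\rangle$. Then $|t_n-\nu(t_{n-1})|\le\|\xi_n\|$. Split $(t_n)$ into maximal runs. If a run starts at $n$, then $n=0$ or $\eta\ell(t_{n-1})<\|\xi_n\|$, and in both cases $|t_n|\le C\|\xi_n\|$. Therefore $\sum t_n^2\le C\sum\|\xi_n\|^2$. Since

$$\|y_n-G(y_n)\|\le\|\xi_n\|+C(|t_{n-1}|+|t_n|),$$

(10) holds with $\theta=1/C$. ∎

**LEMMA 3.** *There is $\varepsilon_0>0$, depending only on $M$, with the following property. Let $F\in P(M)$, $\varepsilon\le\varepsilon_0$, $e\in\mathbb R^p$ and $t=V^Te$. Let $T$ be a set of indices with $\kappa(|T|)\le\varepsilon$ and $|t_i|\le\varepsilon$ for $i\notin T$. Put $z_i=\rho_i(t_i)$ for $i\in T$ and $z_i=0$ otherwise. Then $F'(x^*+e)$ is invertible,*

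$$\|w(e)\|\le C\|e\|,\qquad \|e\|\le C\|e-w(e)\|, \tag{16}$$

*and*

$$\|w(e)-Uz\|\le C\kappa(|T|)\|e\|+C\Big(\sum_{i\notin T}t_i^2\big(t_i^2+\langle v_i,Uz\rangle^2\big)\Big)^{1/2}. \tag{17}$$

*In particular, $\|w(e)-Uz\|\le C\varepsilon\|e\|$.*

*Proof.* Let $\Delta=\operatorname{diag}(\psi_i'(\tau_i))$, where $|\tau_i|\le|t_i|$. The matrix $I+\Delta_TV_T^TU_T$ differs from $\operatorname{diag}(1+h_i\Delta_i)$ by at most $M\varepsilon$. By (8), its inverse has norm at most $2M$ when $\varepsilon_0$ is small. Moreover,

$$(I+U_T\Delta_TV_T^T)^{-1}=I-U_T(I+\Delta_TV_T^TU_T)^{-1}\Delta_TV_T^T,$$

and the indices outside $T$ contribute at most $M^3\varepsilon$ to the norm of $U\Delta V^T$. Hence $\|(I+U\Delta V^T)^{-1}\|\le C$.

Now take $\tau=t$. By the mean value theorem, $\psi(t)=\bar\Delta t$ with $\bar\Delta$ of the form just considered. By (6),

$$e-w(e)=(I+U\Delta V^T)^{-1}(I+U\bar\Delta V^T)e,$$

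which gives (16). Also,

$$(I+U\Delta V^T)(w(e)-Uz)=U\big[\Delta t-\psi(t)-z-\Delta V^TUz\big].$$

On $T$ the bracket equals $\Delta_T(\operatorname{diag}(h_i)-V_T^TU_T)z_T$, by (9). For $i\notin T$ its $i$th entry has modulus at most $M|t_i|(|t_i|+|\langle v_i,Uz\rangle|)$. As $\|z\|\le C\|e\|$, the remaining assertions follow. ∎

The main local convergence theorem can now be stated.

**THEOREM 1.** *Let $0\le c<\theta<1$. There are $\varepsilon,\delta>0$ and $K>1$, depending only on $M,c,\theta$, with the following property. Suppose $F\in P(M)$, $c(\mathcal M_i)\ge\theta$ for all $i$, and $\kappa(k)\le\varepsilon$. Then $R(c)\ge\delta\sqrt k$. Moreover, every sequence* (3)–(4) *with $\|x_0-x^*\|\le\delta\sqrt k$ satisfies*

$$\|x_n-x^*\|^2\le K(1-1/K)^n\|x_0-x^*\|^2\qquad(n\ge0). \tag{18}$$

*Proof.* Here $C$ may depend on $\theta$. Let $\varepsilon\le\varepsilon_0$ and $\bar r=\varepsilon\sqrt{k/3}/M$. Assume for the moment that $\|e_n\|\le\bar r$ for $0\le n\le m$. Then each set

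$$S_n=\{i:|\langle v_i,e_n\rangle|>\varepsilon\}$$

has at most $k/3$ elements. Put $T_n=S_{n-1}\cup S_n$. Let $t_n\in\mathbb R^N$ agree with $V^Te_n$ on $T_n$ and vanish elsewhere. Put $z_{n,i}=\rho_i(t_{n,i})$, $w_n=w(e_n)$ and $E_n=\|e_{n-1}\|+\|e_n\|$. Objects with index $-1$ are zero or empty. By Lemma 3,

$$\|w_n-Uz_n\|\le C\varepsilon\|e_n\|.$$

We apply (13) with $y=e_n$, $\alpha=Uz_{n-1}$ and $\beta=Uz_n$. Write

$$Y=(1-\theta^2)e_n-U(z_{n-1}-\theta^2z_n),\qquad \zeta_i=(1-\theta^2)t_{n,i}-h_iz_{n-1,i}+\theta^2h_iz_{n,i}.$$

Both $z_{n-1}$ and $z_n$ are supported in $T_{n-1}\cup T_n$, which has at most $k$ elements. Hence (11) gives

$$\|V_{T_n}^TY\|^2\le(1+\varepsilon)\|Y\|^2,\qquad \|V_{T_n}^TY-\zeta_{T_n}\|\le C\varepsilon E_n,$$

$$\|U(z_{n-1}-z_n)\|^2\le\sum_ig_i^2(z_{n-1,i}-z_{n,i})^2+C\varepsilon E_n^2.$$

If $i\notin T_n$, then $t_{n,i}=z_{n,i}=0$ and $|t_{n-1,i}|\le\varepsilon$, so $|\zeta_i|\le C\varepsilon|t_{n-1,i}|$. It follows that $\|Y\|^2\ge\|\zeta\|^2-C\varepsilon E_n^2$. Let $Q_i$ be the function (12) of $\mathcal M_i$. We obtain

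$$\|e_n-w_{n-1}\|^2-\theta^2\|e_n-w_n\|^2\ge\frac1{1-\theta^2}\sum_{i=1}^NQ_i(t_{n-1,i},t_{n,i})-C\varepsilon E_n^2. \tag{19}$$

Sum (19) over $0\le n\le m$. For each $i$ the sum of the $Q_i$ is nonnegative, by Lemma 1. Using (7) and (16), we get

$$(\theta^2-c^2-C\varepsilon)\sum_{n=0}^m\|e_n-w_n\|^2\le\|e_0\|^2.$$

Fix $\varepsilon$ so small that the first factor is positive. By (16), there is $K>1$ such that

$$\sum_{n=0}^m\|e_n\|^2\le K\|e_0\|^2. \tag{20}$$

By (7) and (16), $\|e_{m+1}\|\le C\|e_m\|\le C\sqrt K\|e_0\|$. Choose $\delta$ so that $C\sqrt K\,\delta\sqrt k\le\bar r$, taking $C\ge1$. By induction, the whole sequence is well defined and stays in the ball of radius $\bar r$.

We may therefore apply (20) to every tail of the sequence. The sums $\Sigma_j=\sum_{n\ge j}\|e_n\|^2$ satisfy $\Sigma_j\le K\|e_j\|^2$. Hence $\Sigma_{j+1}\le(1-1/K)\Sigma_j$, which gives (18). ∎

For the converse, consider a sequence of operators in $P(M)$, with $M$ fixed and $N\to\infty$. We assume the following.

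(A) All $\varphi_i$ equal one function $\varphi$, and $\varphi'$ has limits at $\pm\infty$. Put $\psi^a(t)=\varphi(a+t)-\varphi(a)-\varphi'(a)t$. There are continuous functions $g,h$, independent of $N$, such that $\mathcal M^a=(g(a),h(a),\psi^a)$ is a model for every real $a$, and $\mathcal M_i=\mathcal M^{a_i}$.

(B) For every $\varepsilon>0$ there is $\delta>0$ such that $\kappa(\delta N)\le\varepsilon$ for all large $N$.

(C) For every nonempty open interval, the number of indices $i$ with $a_i$ in that interval tends to infinity.

**THEOREM 2.** *Assume* (A)–(C), *and put $c^*=\inf_a c(\mathcal M^a)$.*

(a) *If $0\le c<c^*$, then $\liminf R(c)/\sqrt N>0$. Estimate* (18) *holds on a ball of radius proportional to $\sqrt N$, with $K$ independent of $N$.*

(b) *If $c^*<c<1$, then $R(c)=O(1)$. Indeed, for large $N$ there is a periodic sequence* (3)–(4) *that avoids $x^*$ and lies at bounded distance from it.*

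(c) *Suppose that the map $\nu$ of some $\mathcal M^a$ satisfies $\nu(s_0)>t_0$ and $\nu(t_0)<s_0$ for some $s_0<0<t_0$. Then for large $N$ Newton's method has a cycle of period two at bounded distance from $x^*$. Hence $R(0)=O(1)$.*

*Proof.* Part (a) follows from Theorem 1 and (B). For the other parts, note that $\kappa(k)\to0$ for each fixed $k$. Also, (A) gives $\rho(t)=o(|t|)$ as $|t|\to\infty$ in each model $\mathcal M^a$.

(b) Fix $a$ with $c(\mathcal M^a)<c$. We first find a sequence in $\operatorname{span}\{u,v\}$, of some period $m$, with

$$\sum_{j=1}^m\|y_j-G(y_{j-1})\|^2<c^2\sum_{j=1}^m\|y_j-G(y_j)\|^2. \tag{21}$$

By Lemma 1, some finite sequence in that span violates (10) with $\theta=c$. Continue it by $y_{n+1}=G(y_n)$. The continuation is bounded, because $\nu(t)=o(|t|)$.

If it tends to $0$, the cycle $0,y_0,\dots,y_n$ satisfies (21) for large $n$. Otherwise it has a limit point $y\ne0$, and $G(y)\ne y$ because $0$ is the only zero of $f$. Take large $n<n'$ with $y_n,y_{n'}$ close to $y$. For the cycle $y_n,\dots,y_{n'-1}$, the left side of (21) is $\|y_n-y_{n'}\|^2$ and the right side is at least $c^2\|y_n-G(y_n)\|^2$. So (21) holds again.

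Write $y_j=\alpha_ju+\beta_jv$ with $m$-periodic coefficients. By (C), there are distinct indices $i_1,\dots,i_m$, depending on $N$, with $a_{i_l}\to a$. Define

$$e_n=\sum_{l=1}^m(\alpha_{n+l}u_{i_l}+\beta_{n+l}v_{i_l}).$$

The Gram matrix of the vectors $u_{i_l},v_{i_l}$ tends to that of $m$ mutually orthogonal copies of $u,v$. For all other indices, $|\langle v_i,e_n\rangle|=O(\kappa(2))$. Lemma 3 with $T=\{i_1,\dots,i_m\}$ therefore gives

$$w(e_n)=\sum_{l=1}^m\rho(\langle v,y_{n+l}\rangle)u_{i_l}+o(1).$$

So, for every $n$, the quantities $\|e_{n+1}-w(e_n)\|^2$ and $c^2\|e_n-w(e_n)\|^2$ tend to the two sides of (21). For large $N$ the bounded periodic sequence $(e_n)$ satisfies (7) and has no zero term.

(c) Here $h=h(a)\ne0$, since $\nu=h\rho$. Choose $t_2\in(s_0,0)$ with $\nu(t_2)=t_0$; then $\nu(\nu(t_2))<t_2$. Since $\nu(t)=o(|t|)$, there is $t_1<t_2$ with $\nu(\nu(t_1))>t_1$. Choose $i=i(N)$ with $a_i\to a$.

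Let $t$ range over a fixed bounded interval, and let $y\in\mathbb R^p$ satisfy $\|y\|\le\eta$. Put

$$e=\frac th\,u_i+y,\qquad t'=h\rho_i(\langle v_i,e\rangle),\qquad y'=w(e)-\frac{t'}h\,u_i.$$

For small $\eta$ and large $N$, Lemma 3 applies with $T=\{i\}$. We have

$$\sum_{j\ne i}\langle v_j,u_i\rangle^4\le M^4\kappa(2)^2,\qquad \sum_j\langle v_j,y\rangle^4\le M^4\eta^4.$$

Hence (17) gives $\|y'\|\le C\eta^2+o(1)\le\eta$. Moreover, $t'$ is uniformly as close to $\nu(t)$ as we please, if $\eta$ is small and $N$ is large.

Apply the continuous map $(t,y)\mapsto(t',y')$ twice, obtaining $(t'',y'')$. Then $t''>t_1$ when $t=t_1$, and $t''<t_2$ when $t=t_2$. Let $\pi$ be the projection onto $[t_1,t_2]$. By Brouwer's theorem, $(t,y)\mapsto(\pi t'',y'')$ has a fixed point in $[t_1,t_2]\times\{\|y\|\le\eta\}$. Its first coordinate is not an endpoint, so $t''=t$.

Thus $w(w(e))=e$. For small $\eta$ we have $e\ne0$, and then $w(e)\ne e$ by (16). ∎

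## 3. Applications

Random systems of different sizes are placed on one probability space, with arbitrary dependence between them. We use standard concentration and net estimates [20], and the Borel–Cantelli lemma, without further comment. Constants may depend on the fixed parameters of each example.

**Example 1 (logistic regression).** Let $\varphi(t)=1/(1+e^{-t})$, fix $\mu>0$, and let $N/p$ tend to a positive finite limit. Let $(v_i,y_i)$ be independent samples with $v_i\sim\mathcal N(0,I/p)$, $y_i\in\{0,1\}$ and

$$\mathbb P(y_i=1\mid v_i)=\varphi(\langle v_i,x^\circ\rangle),$$

where $x^\circ$ is deterministic and $\|x^\circ\|=O(\sqrt p)$. The ridge-penalized maximum likelihood estimate $x^*$ is the unique zero of

$$F(x)=\mu x+\sum_{i=1}^N\big(\varphi(\langle v_i,x\rangle)-y_i\big)v_i. \tag{22}$$

Put $J=F'(x^*)$ and

$$\lambda_N=\frac1p\operatorname{tr}J^{-1},\qquad \lambda_N'=\frac1p\operatorname{tr}J^{-2}. \tag{23}$$

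These sequences are bounded. Finally, define

$$\lambda^*=4\Big/\max_{\tau>0}\Big(\frac{\tanh\tau}\tau-\frac2{\cosh^2\tau}\Big)\approx11.5. \tag{24}$$

**THEOREM 3.** *In Example* 1, *almost surely $\|x^*\|$ has exact order $\sqrt N$, and the following holds along every subsequence on which $(\lambda_N,\lambda_N')$ has a limit $(\lambda,\lambda')$. Conditions* (A)–(C) *are satisfied with*

$$g(a)=\frac{\sqrt{\lambda'}}{1+\lambda\varphi'(a)},\qquad h(a)=\frac\lambda{1+\lambda\varphi'(a)}. \tag{25}$$

*Thus Theorem* 2 *applies, and $c^*<1$. Moreover:*

(a) *if $\lambda<\lambda^*$, then $c^*>0$, and in particular $\liminf R(0)/\|x^*\|>0$;*

(b) *if $\lambda>\lambda^*$, then for large $N$ Newton's method has a cycle of period two at bounded distance from $x^*$, so that $R(0)=O(1)$.*

*Proof.* Almost surely $\|V\|\le C$ for large $N$, and then $\mu I\le F'(x)\le CI$ for all $x$. So $\|x^*\|$ is comparable to $\|F(0)\|$, which is at most $C\sqrt N$. The projection of $F(0)$ onto a fixed hyperplane orthogonal to $x^\circ$ is Gaussian with covariance $NI/(4p)$. Hence $\|x^*\|$ has exact order $\sqrt N$.

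Put $\Phi(t)=t+\lambda\varphi(t)$. For the numbers (25),

$$t+h(a)\psi^a(t)=\frac{\Phi(a+t)-\Phi(a)}{\Phi'(a)}. \tag{26}$$

Since $0<\lambda^2\le\lambda'$ and $U=J^{-1}V$, we get $F\in P(M)$ and (A) for a suitable $M$. Lemma 2(a) gives $c^*<1$.

*Condition* (B). Let $F_S$ be (22) with the samples in $S$ omitted. Let $x^S$ be its zero, and put $J_S=F_S'(x^S)$. For a fixed unit vector $\zeta\in\mathbb R^S$, the vector $V_S\zeta$ has law $\mathcal N(0,I/p)$ and is independent of the remaining samples.

Consequently, given $\varepsilon\in(0,1)$, there is $\delta_1>0$ such that, outside an event of exponentially small probability,

$$\Big\|V_S^TJ_S^{-j}V_S-\frac{\operatorname{tr}J_S^{-j}}pI\Big\|\le\varepsilon\quad(j=0,1,2),\qquad \|V_{S'}^TJ_S^{-1}V_S\|\le\varepsilon\|V\| \tag{27}$$

for all disjoint $S,S'$ with at most $\delta_1N$ elements each. Indeed, for fixed sets and fixed unit test vectors, the corresponding inequalities with $\varepsilon/2$ fail with probability at most $2e^{-\varepsilon^2p/C}$. The number of choices of the sets, and of test vectors from $1/4$-nets, is at most $\exp(C\delta_1\log(e/\delta_1)N)$.

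Let $|S|\le\delta N$, where $\delta$ is a small multiple of $\varepsilon^2\delta_1$. Since $F_S(x^*)=-V_S(\varphi(a_S)-y_S)$, strong monotonicity gives $\|x^*-x^S\|\le C\sqrt{|S|}$. For $x$ on the segment $[x^S,x^*]$ we can thus write

$$F_S'(x)-J_S=V\Delta V^T,$$

where $\Delta$ is diagonal, vanishes on $S$, and satisfies $|\Delta_i|\le1$ and $\sum\Delta_i^2\le C|S|$. The set $S'=\{i:|\Delta_i|>\varepsilon\}$ has at most $\delta_1N$ elements. Splitting $\Delta$ accordingly and using (27), we obtain

$$\|(F_S'(x)-J_S)J_S^{-1}V_S\|\le C\varepsilon. \tag{28}$$

Let $D_S=\operatorname{diag}(\varphi'(a_i))_{i\in S}$, so that $J=F_S'(x^*)+V_SD_SV_S^T$. The Frobenius norm of $J-J_S$ is at most $C\sqrt{|S|}$. Therefore the normalized traces in (27) differ from $1,\lambda_N,\lambda_N'$ by $O(\varepsilon)$. By (27) and (28),

$$JJ_S^{-1}V_S=V_S(I+\lambda_ND_S)+O(\varepsilon),$$

and hence

$$U_S=J_S^{-1}V_S(I+\lambda_ND_S)^{-1}+O(\varepsilon).$$

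Using (27) once more, we get $\kappa(\delta N)\le C\varepsilon$ for large $N$ in the subsequence. This proves (B).

*Condition* (C). Take $S=\{1,\dots,\lfloor\sqrt N\rfloor\}$. Write $F_S(x^*)=\bar J(x^*-x^S)$, where $\bar J$ is the mean of $F_S'$ over the segment. Multiply by $V_S^TJ_S^{-1}$, and use (27) and the transpose of (28). Since $\varepsilon$ is arbitrary,

$$\sum_{i\in S}\big(a_i+\lambda_N(\varphi(a_i)-y_i)-\langle v_i,x^S\rangle\big)^2=o(|S|). \tag{29}$$

Given the samples outside $S$, the pairs $(\langle v_i,x^S\rangle,y_i)$, $i\in S$, are independent. The first entry is centered Gaussian with variance $\|x^S\|^2/p$, which eventually lies in $[1/C,C]$. The variance of $\langle v_i,x^\circ\rangle$ is bounded.

So, for each open interval $I$ with rational ends, the event $\{\langle v_i,x^S\rangle\in I,\ y_i=0\}$ has conditional probability bounded away from zero. Almost surely it eventually occurs for a fixed positive fraction of the $i\in S$. As $\Phi$ is a homeomorphism of $\mathbb R$, (29) yields (C).

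*The transition.* For $s<t$ put $d=(t-s)/2$. Then

$$\frac{\varphi(t)-\varphi(s)}{t-s}-\varphi'(s)-\varphi'(t)\le\frac{d^{-1}\sinh d-2}{4\cosh(s/2)\cosh(t/2)},$$

with equality for $s=-t$. For fixed $d$ the denominator is least when $s=-t$. Hence the supremum of the left side is $1/\lambda^*$, and

$$\sup_{s<t}\Big(\frac{\Phi(t)-\Phi(s)}{t-s}-\Phi'(s)-\Phi'(t)\Big)=\frac\lambda{\lambda^*}-1.$$

If $\lambda<\lambda^*$, then by (26) and the boundedness of $\Phi'$, condition (15) holds with one $\eta$ for all $a$. Lemma 2(c) proves (a).

If $\lambda>\lambda^*$, choose $s<t$ for which the last bracket is positive. There is $a\in(s,t)$ with

$$\Phi(a)-\Phi(s)>(t-s)\Phi'(s),\qquad \Phi(t)-\Phi(a)>(t-s)\Phi'(t).$$

By (26), Theorem 2(c) applies with $s_0=s-a$ and $t_0=t-a$. ∎

Both cases occur, because $(1-N/p)/\mu\le\lambda_N\le1/\mu$. Case (a) holds whenever $\mu\ge0.09$. Case (b) holds, for instance, if $p=2N$ and $\mu\le0.04$.

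**Example 2 (a random network).** Let $p=N$, let $\varphi=\tanh$ act by coordinates, and put

$$F(x)=x-W\varphi(x)-b. \tag{30}$$

The entries $W_{ij}\sim\mathcal N(0,\gamma^2/N)$ and $b_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\gamma,\sigma>0$ fixed. For a standard normal $Z$, define $q$ and $\chi$ by

$$q=\sigma^2+\gamma^2\,\mathbb E\varphi(\sqrt qZ)^2,\qquad \chi=\gamma^2\,\mathbb E\varphi'(\sqrt qZ)^2. \tag{31}$$

The first equation has a unique positive solution, since its right side divided by $q$ decreases strictly from $\infty$ to $0$. The inequality $\chi<1$ is the usual mean-field stability condition (cf. [16]). It allows arbitrarily large $\gamma$ if $\sigma$ is large.

Let $\omega=\sup_a\omega(\psi^a)$, as in (14). This absolute constant lies in $[\sqrt2,2]$. The upper bound follows from $|\rho(t)|\le|t|$, and the lower bound from $s=0$, $t=-a$, $a\to\infty$.

**THEOREM 4.** *In Example* 2, *assume $\chi<1$. Almost surely, for all large $N$, the operator* (30) *has a zero $x^*$ whose norm has exact order $\sqrt N$, and* (A)–(C) *hold with $h=0$ and $g=\gamma/\sqrt{1-\chi}$. Let $c^*\in(0,1)$ solve*

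$$\frac1{c^*}-c^*=\frac{\omega\gamma}{\sqrt{1-\chi}}. \tag{32}$$

*Then $\liminf R(c)/\|x^*\|>0$ for $0\le c<c^*$, and $R(c)=O(1)$ for $c^*<c<1$.*

*Proof.* The last assertion follows from the first, by Theorem 2 and Lemma 2(b).

We use Gordon's comparison theorem [12] in the following form (see [18]). Let the matrix $\widetilde W$ and the vectors $X,Y$ have independent $\mathcal N(0,\gamma^2/N)$ entries. Let $y,z$ be continuous vector functions, and $\Psi$ a continuous real function, on a compact set. Then

$$\mathbb P\{\min(\|y-\widetilde Wz\|-\Psi)<0\}\le2\,\mathbb P\big\{\min\big(\big\|y-\|z\|X\big\|-\langle Y,z\rangle-\Psi\big)\le0\big\}. \tag{33}$$

Fix $\chi_1\in(\chi,1)$ and a small $\eta>0$. Constants $C$, $C_1$ and those in $O(\cdot)$ do not depend on $\eta$. For $x\in\mathbb R^N$ put $D=\operatorname{diag}(\varphi'(x_i))$.

Call $x$ *admissible* if $\gamma^2\operatorname{tr}D^2\le\chi_1N$. Call it *typical* if $\|x\|^2\le2qN$ and the empirical distribution function of its coordinates is uniformly within $\eta$ of that of $\mathcal N(0,q)$. For typical $x$ we have $\gamma^2\operatorname{tr}D^2/N=\chi+O(\eta)$.

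*Step 1: conditioning on a zero.* Put

$$\hat x=\frac{\varphi(x)}{\sqrt N},\qquad s=s(x)=\sigma^2+\gamma^2\|\hat x\|^2,\qquad \xi=\frac{\gamma^2x}{s\sqrt N},\qquad \Sigma=I-\frac{\gamma^2}s\hat x\hat x^T.$$

Given $F(x)=0$, the matrix $W$ has the law $\mathbb P^x$ of $\xi\hat x^T+\widetilde W\Sigma^{1/2}$. Since $t\varphi(t)\varphi'(t)\le\varphi(t)^2$,

$$\langle\hat x,D\xi\rangle\le1-\sigma^2/s. \tag{34}$$

Consider the pairs $(y,\zeta)$ with $\|y\|^2+\|\zeta\|^2=1$ in which $\zeta$ has at most $\delta N$ nonzero entries. Put

$$E(y,\zeta)=\big|\|y\|^2-g^2\|\zeta\|^2\big|+\max_{|S|\le\delta N}\|y_S\|.$$

Let $x$ be typical and let $\delta=\delta(\eta)\le\eta^2$ be small. We claim that, outside an event of exponentially small $\mathbb P^x$-probability, uniformly in $x$,

$$E(y,\zeta)\le C_1\big(\|y-W(Dy+\zeta)\|+\eta\big)\quad\text{for all these pairs.} \tag{35}$$

Put $Y'=\Sigma^{1/2}Y$. Except with exponentially small probability, $\|DY'\|^2\le\chi_1$ and the following quantities are all $O(\eta)$:

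$$\|X\|^2-\gamma^2,\quad \|DX\|^2-\chi,\quad \langle\hat x,DX\rangle,\quad \langle Y',DX\rangle,\quad \langle Y',D\xi\rangle,\quad \max_{|S|\le\delta N}(\|X_S\|+\|Y'_S\|).$$

On this event, for a given pair, set

$$z=Dy+\zeta,\qquad \alpha=\langle\hat x,z\rangle,\qquad \tau=\|\Sigma^{1/2}z\|,\qquad d=y-\alpha\xi-\tau X.$$

These are all bounded. Substituting $y=\alpha\xi+\tau X+d$ into $z$ gives

$$\|d\|-\langle Y',z\rangle\ge(1-\sqrt{\chi_1})\|d\|-C\eta. \tag{36}$$

Since $|\langle\hat x,\zeta\rangle|\le\sqrt\delta$, the same substitution gives $\alpha=\alpha\langle\hat x,D\xi\rangle+O(\|d\|+\eta)$. By (34), $\alpha=O(\|d\|+\eta)$. Up to errors $O(\|d\|+\eta)$, we then have in turn

$$y=\tau X,\qquad \tau^2=\chi\tau^2+\|\zeta\|^2,\qquad \|y\|^2=\gamma^2\tau^2.$$

Hence $E(y,\zeta)\le C(\|d\|+\eta)$. By (36), $\|d\|-\langle Y',z\rangle>E(y,\zeta)/C-C\eta$ for a suitable $C$. Apply (33) to the vectors $y-\alpha\xi$ and $\Sigma^{1/2}z$, with $\Psi=E/C-C\eta$. This proves (35).

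*Step 2: counting exceptional zeros.* Let $n_s$ be the density of $\mathcal N(0,sI)$. For a measurable set $\mathcal B$ of pairs $(x,W)$, the area formula for the map $x\mapsto x-W\varphi(x)$ and Fubini's theorem give

$$\mathbb E\,\#\{x:F(x)=0,\ (x,W)\in\mathcal B\}=\int n_{s(x)}(x)\,\mathbb E^x\big[|\det(I-WD)|\,1_{\mathcal B}\big]\,dx. \tag{37}$$

Let $x$ be admissible, and put $L=I-\xi\hat x^TD$. The determinant is multilinear in the rows, which are independent. By Jensen's inequality, replacing $\Sigma$ by $I$ can therefore only increase its second moment. Distinct minors of $\widetilde WD$ are orthogonal in $L^2$. Also, at most one singular value of $L$ exceeds $1$. Expanding in minors and using the Cauchy–Binet formula, we get

$$\mathbb E^x\det(I-WD)^2\le\max\{1,\|L\|^2\}\sum_S|S|!\prod_{j\in S}\frac{\gamma^2D_{jj}^2}N\le\frac{\max\{1,\|L\|^2\}}{1-\chi_1}\le C(1+\|x\|)^2.$$

Round $s(x)$ up to a multiple $s'$ of $1/N$. There are $O(N)$ possible values of $s'$, and $n_{s(x)}(x)\le Cn_{s'}(x)$. Under $\mathcal N(0,s'I)$, the event that $|s(x)-s'|\le1/N$ and $x$ is not typical has exponentially small probability, uniformly in $s'$. For $s'$ close to $q$, this follows from the concentration of the norm and of the empirical distribution function. For the other $s'$, it follows from Hoeffding's inequality for $s(x)$ and the uniqueness of $q$.

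By (37), Step 1 and the Cauchy–Schwarz inequality, the expected number of admissible zeros that are not typical, or that violate (35), is exponentially small.

*Step 3: existence.* For $\vartheta\in[0,1]$ put

$$\sigma_\vartheta^2=q-\vartheta^2(q-\sigma^2),\qquad F_\vartheta(x)=x-\vartheta W\varphi(x)-(\sigma_\vartheta/\sigma)b.$$

This is (30) with parameters $\vartheta\gamma,\sigma_\vartheta$. The number $q$ is unchanged, and $\chi$ becomes $\vartheta^2\chi$.

Steps 1 and 2 hold uniformly in $\vartheta$. Indeed, $\sigma_\vartheta\ge\sigma$. Moreover, if $\Lambda(s)=\sigma^2+\gamma^2\mathbb E\varphi(\sqrt sZ)^2-s$, the corresponding function for $F_\vartheta$ is $\vartheta^2\Lambda(s)+(1-\vartheta^2)(q-s)$, and $\Lambda(s)$ has the sign of $q-s$.

So, almost surely, for large $N$ and all $\vartheta=j/N$, $0\le j\le N$, every admissible zero of $F_\vartheta$ is typical and satisfies its version of (35). Taking $\zeta=0$ there, we get $\|F_\vartheta'(x)^{-1}\|\le2C_1$ at such a zero. We may also assume that $\|W\|\le C$, that $\|b\|\le C\sqrt N$, and that the zero $\sqrt q\,b/\sigma$ of $F_0$ is typical.

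Let $x$ be a typical zero of $F_{j/N}$. Passing to $F_{(j+1)/N}$ changes the value at $x$ by $O(N^{-1/2})$ and the derivative by $O(N^{-1})$. The second derivatives are uniformly bounded. By the Kantorovich theorem [13], Newton's method started at $x$ converges to a zero of $F_{(j+1)/N}$ within distance $O(N^{-1/2})$ of $x$. That zero is admissible, and hence typical.

After $N$ such steps we reach a zero $x^*$ of $F$, whose construction does not depend on $\eta$. Here $V=I$ and $U=-(I-WD)^{-1}W$, so $F\in P(M)$ and (A) holds for a suitable $M$. Since $x^*$ is eventually typical for every $\eta$, its norm has exact order $\sqrt N$ and (C) holds. Finally, apply (35) to normalized pairs $(-U\zeta,\zeta)$, for which $y=W(Dy+\zeta)$. This gives $\kappa(\delta N)\le C\eta$, which is (B). ∎

**Remark 1.** We compare these radii with the earlier ones. Assume (A)–(C), and choose $i$ with $a_i\to a$. By (5) and (6),

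$$\|F'(x^*)^{-1}F''(x^*)(v_i,v_i)\|\to g(a)|\varphi''(a)|,$$

$$\|(F'(x^*)^{-1}F'(x^*+tv_i)-I)v_i\|\to g(a)|\varphi'(a+t)-\varphi'(a)|.$$

By the first limit, the radius of [1] and the Lipschitz radius of [22] stay bounded in both examples. They have the correct order for $c>c^*$. For $c<c^*$ they are too small by a factor of order at least $\sqrt N$.

The majorant conditions of [11], [21] imply $\|F'(x^*)^{-1}F'(x)-I\|<1$ on the convergence ball. Take $t=-a$, with $a$ large, in the second limit. It shows that every argument based on this inequality is confined to a bounded ball if $\lambda>4$ in Example 1, or if $\gamma^2+\chi>1$ in Example 2. For instance, $p=2N$ and $\mu=0.1$ give $5\le\lambda\le10$, and there Theorem 3 provides a radius of order at least $\sqrt N$.

**Remark 2.** The order $\sqrt k$ in Theorem 1 cannot be improved. Let $N=4^m$, let $H$ be the orthogonal Walsh–Hadamard matrix indexed by $\mathbb F_2^m\times\mathbb F_2^m$, and put

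$$F(x)=x-H\varphi(x),\qquad \varphi(t)=\frac{2t^2}{1+t^2}.$$

At $x^*=0$ we may take $g_i=1$ and $h_i=0$, and then $\kappa(k)\le k/\sqrt N$. Theorem 1 and Lemma 2(b) give $R(0)\ge\delta N^{1/4}$. The indicator of the diagonal $\{(y,y)\}$ is fixed by $H$, so it is a second zero of $F$. Its norm is $N^{1/4}$.

**Remark 3.** The characterizations of superlinear convergence in [1], [8], [22] concern sequences already known to converge. They therefore apply throughout the larger ball. We have not determined the best constants $\delta$, and the boundary cases $c=c^*$ and $\lambda=\lambda^*$ are left open.
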